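# On the frailty variance at which the adaptive lasso breaks down in a misspecified Cox model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how far the oracle property of the adaptive lasso extends when a Cox model ignores a gamma frailty of variance $r$. The dimension is fixed, censoring is independent of failure times and covariates, and the covariates have all polynomial moments and satisfy the linearity condition. Without censoring, the oracle property holds for every symmetric linear predictor if and only if $r<1$. If that predictor also has a long-tailed density, the BIC-tuned adaptive lasso retains a single independent noise covariate with limiting probability $0$, $2\Phi(-\pi/2)\approx0.116$ or $1$, according as $r<1$, $r=1$ or $r>1$. When censoring is allowed, the oracle property always holds if and only if $r\le1/2$. With finite follow-up and an exponential moment at the least false parameter, the condition becomes $r\le1$. Beyond these two thresholds, among models whose limiting score has a root, the worst-case rate exponents of the partial likelihood estimator are $\max(1-r,0)$ and $1/(1+r)$, respectively.

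*Some key words:* Bayesian information criterion; Gamma frailty; Least false parameter; Oracle property; Proportional odds; Stable law.

## 1. INTRODUCTION

Under misspecification, the partial likelihood estimator converges to a least false parameter and, under regularity conditions, is asymptotically normal with a sandwich variance (Struthers & Kalbfleisch, 1986; Lin & Wei, 1989; Sasieni, 1993). When the error consists of an ignored frailty, that parameter is an attenuated multiple of the true one. Kosorok et al. (2004) proved this for bounded covariates under the linearity condition of Li & Duan (1989). Lu et al. (2012) combined these results to obtain selection consistency and the oracle property for the adaptive lasso (Zou, 2006), assuming an exponential moment. Their simulations used normal covariates, gamma frailties of variances 1 and 2, and BIC tuning. They also suggested that forward selection with BIC might be similarly robust.

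We ask whether this robustness is a property of the method or of light-tailed covariates. The influence function of the Cox estimator is known to be unbounded (Reid & Crépeau, 1985; Bednarski, 1993), but the limit theory just cited is Gaussian. Consistency results for BIC likewise rest on root-$n$ behaviour (Nishii, 1988; Sin & White, 1996; Wang & Leng, 2007). Stable limits are familiar in other regression problems when the data are heavy-tailed (Davis et al., 1992; Egger et al., 2026). Here the estimator uses only the ranks of the failure times and all covariate moments are finite, yet misspecification can give the score an infinite variance. We are not aware of an earlier non-Gaussian limit theory for this setting.

In § 2 we prove the oracle property below a critical frailty variance, with no exponential moment and no truncation of the time axis. In § 3 we obtain the limits at and beyond the critical point, and in § 4 we show that the resulting thresholds are sharp. Proofs are in the Appendix.

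## 2. VARIABLE SELECTION BELOW THE CRITICAL FRAILTY VARIANCE

We observe independent copies $V_1,\dots,V_n$ of $V=(X,Y,\Delta)$, where $X\in\mathbb R^p$ with $p$ fixed, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Given $X$ and a frailty $W$, the cumulative hazard of $T$ is $W\Lambda_0(t)e^U$, where $U=\beta_0'X$ and $\Lambda_0$ increases continuously and strictly from $0$ to $\infty$. The frailty is independent of $X$ and is gamma distributed with mean $1$ and variance $r>0$.

Replacing every time $t$ by $\log\{r\Lambda_0(t)\}$ leaves the partial likelihood unchanged. On this scale, which we use throughout,
$$T=\epsilon-U,\qquad \mathrm{pr}(\epsilon>z)=S(z)=(1+e^z)^{-k},\qquad k=1/r,$$
with $\epsilon$ independent of $X$. The case $r=1$ is the proportional odds model. Write $X=(X_1',X_2')'$, where $X_1$ contains the $p_1\ge1$ covariates with nonzero coefficients and $X_2$ the $p_2$ noise covariates. Other vectors and matrices are partitioned accordingly.

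Let $\tilde\beta$ maximize
$$L_n(\beta)=\sum_i\Delta_i\Big[\beta'X_i-\log\Big\{\sum_jI(Y_j\ge Y_i)e^{\beta'X_j}\Big\}\Big],$$
where $i$ and $j$ index subjects. The adaptive lasso estimator $\hat\beta$ maximizes $L_n(\beta)-\lambda_n\sum_{l=1}^p|\tilde\beta_l|^{-\gamma}|\beta_l|$, where $\gamma>0$. We call a deterministic sequence $\lambda_n$ admissible if $n^{-1/2}\lambda_n\to0$ and $n^{(\gamma-1)/2}\lambda_n\to\infty$; these are the sequences allowed by Lu et al. (2012).

A BIC rule minimizes $-2L_n(\beta)+\|\beta\|_0\log n$ over a possibly random set of candidates containing $\tilde\beta$. Examples are the adaptive lasso tuned over $\lambda\ge0$, best subset selection, and forward selection with BIC minimized over the whole path.

*Condition 1.* The vector $X$ has moments of all orders and a nonsingular covariance matrix, and $E(X\mid U)$ is affine in $U$.

*Condition 2.* The censoring time $C\in(-\infty,\infty]$ is independent of $(T,X)$.

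Follow-up is complete if $C=\infty$, and finite if $C\le\tau$ for a constant $\tau$. Let
$$\theta=\sup\{a\ge0:E(e^{aU})<\infty\},\qquad \nu=\begin{cases}k+\theta,&\text{finite follow-up},\\ k,&\text{otherwise}.\end{cases}$$
Put $F(t)=\mathrm{pr}(Y\le t,\Delta=1)$ and
$$m_a(t)=E\{e^{a(U+t)}I(Y\ge t)\},\qquad \rho_a(t)=e^{a(U+t)}I(Y\ge t)/m_a(t).$$
Time integrals run over $\{t:\mathrm{pr}(C\ge t)>0\}$. The limiting score at $a\beta_0$, in the direction $\beta_0$, is
$$\phi(a)=E(\Delta U)-\int E\{U\rho_a(t)\}\,dF(t).$$

*Condition 3.* The function $\phi$ has a zero $\alpha$ with $0<\alpha<\min(1,\nu)$.

The quantity that governs the asymptotics is
$$\kappa=\nu/\alpha\in(1,\infty].$$

**THEOREM 1.** *Assume Conditions 1–2.*

(i) *Condition 3 holds if $\nu>1$ or if follow-up is complete. Whenever it holds, $\beta^*=\alpha\beta_0$ is the unique least false parameter.*

(ii) *If follow-up is complete and $U$ is symmetric about zero, then $\kappa>2$, $\kappa=2$ or $\kappa<2$ according as $r<1$, $r=1$ or $r>1$. In particular, $\beta^*=\beta_0/2$ when $r=1$.*

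Part (i) carries Proposition 5 of Kosorok et al. (2004) over to unbounded covariates for gamma frailties. The factor $1/2$ in part (ii) agrees with the factor $1/(1+r)$ known for average regression effects (Xu & Harrington, 2001). Here it is exact for the Cox estimand, and the side of $2$ on which $\kappa$ falls depends on neither the design nor the signal strength.

Write $\rho=\rho_\alpha$, $\bar X(t)=E\{X\rho(t)\}$ and
$$A=\int E[\rho(t)\{X-\bar X(t)\}^{\otimes2}]\,dF(t),\qquad \psi=\Delta\{X-\bar X(Y)\}-\int\rho(t)\{X-\bar X(t)\}\,dF(t).$$

**THEOREM 2.** *Assume Conditions 1–3, and let $b=\min(1/2,1-1/\kappa)$. Then $\tilde\beta-\beta^*=O_p(n^{-b+\eta})$ for every $\eta>0$.*

*Suppose in addition either that $\kappa>2$, or that $r=1$, follow-up is complete, $U$ is symmetric about zero and $\theta>1/2$. Then $B=E(\psi\psi')$ is finite and, for every $\gamma>0$ and every admissible $\lambda_n$,*
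$$\mathrm{pr}(\hat\beta_2=0)\to1,\qquad n^{1/2}(\hat\beta_1-\beta_1^*)\to N(0,A_{11}^{-1}B_{11}A_{11}^{-1})\tag{1}$$
*in distribution. The BIC-tuned adaptive lasso and best subset selection with BIC both select the true model with probability tending to one.*

We say that the oracle property holds if (1) holds for every $\gamma>0$ and every admissible sequence.

## 3. VARIABLE SELECTION AT AND BEYOND THE CRITICAL FRAILTY VARIANCE

The lower bounds use noise covariates that are independent of everything else, so confounding plays no part in them.

*Condition 4.* We have $p_2\ge1$, and $X_2$ is independent of $X_1$ with mean zero and identity covariance. The density $g$ of $U$ is even, positive and continuous, $\theta<\infty$, and $g(u+z)/g(u)\to e^{-\theta z}$ as $u\to\infty$ for every $z$.

*Condition 5.* Either (a) follow-up is complete and $\theta<k-\alpha$, or (b) $C=\tau$ is constant and $\theta>0$.

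Laplace densities satisfy Condition 4 with $\theta>0$. We call $g$ long-tailed if it satisfies that condition with $\theta=0$. An example is $g(u)\propto\exp(-|u|^{1/2})$, or a centred normal density with any positive amount of this contamination. For long-tailed densities, Condition 5(a) holds whenever follow-up is complete.

**THEOREM 3.** *Assume Conditions 1–5 and $\kappa<2$. There is a sequence $\delta_n=n^{1/\kappa-1+o(1)}$ such that $\delta_n^{-1}\tilde\beta_2$ converges in distribution to a vector with nondegenerate $\kappa$-stable components. Let $\lambda_n=o(n^{1/2})$ be deterministic.*

(i) *Every BIC rule selects all $p$ covariates with probability tending to one.*

(ii) *With probability tending to one, $\hat\beta$ selects all $p$ covariates if $\lambda_n/(n\delta_n^{1+\gamma})\to0$, and the true model if $\lambda_n/(n\delta_n^{1+\gamma})\to\infty$.*

(iii) *The sequence $n^{1/2}(\hat\beta-\beta^*)$ is not bounded in probability.*

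The cause is the fitted cumulative hazard $R=\int\rho(t)\,dF(t)$. In a correctly specified Cox model, $R$ is a censored unit exponential variable. Under the frailty model, some subjects with high fitted risk survive for a long time, and under Conditions 4–5 they give $R$ a regularly varying tail of index $\kappa$.

When $\kappa=2$, the likelihood ratio for a noise covariate can have order $\log n$, which is exactly the order of the BIC penalty.

**THEOREM 4.** *Assume Conditions 1, 2 and 4, with $r=1$, complete follow-up and $\theta<1/2$. Let $\delta_n=(n^{-1}\log n)^{1/2}$ and $c_\theta=2\theta\cot(\pi\theta)$, with $c_0=2/\pi$. Then $\delta_n^{-1}\tilde\beta_2\to N(0,c_\theta^2I)$ in distribution, and parts* (ii) *and* (iii) *of Theorem 3 hold. Every BIC rule retains $X_1$ with probability tending to one, and:*

(i) *for every BIC rule, $\limsup\mathrm{pr}(\text{the true model is selected})\le\mathrm{pr}(c_\theta^2\chi^2_{p_2}\le p_2)<1$;*

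(ii) *the number of noise covariates retained by best subset selection converges in distribution to the binomial law with parameters $p_2$ and $2\Phi(-1/c_\theta)$;*

(iii) *if $p_2=1$, the BIC-tuned adaptive lasso retains the noise covariate with limiting probability $2\Phi(-1/c_\theta)$.*

By Theorem 2, the boundary $\theta=1/2$ is sharp. For a long-tailed $g$, complete follow-up and one independent noise covariate, Theorems 1–4 give, for the BIC-tuned adaptive lasso,
$$\lim_{n\to\infty}\mathrm{pr}(\text{the noise covariate is selected})=\begin{cases}0,&r<1,\\ 2\Phi(-\pi/2),&r=1,\\ 1,&r>1.\end{cases}$$
These limits do not depend on $\gamma$, on the particular density $g$ or on the noise distribution.

## 4. SHARP THRESHOLDS

**COROLLARY 1.** *Fix $r$ and consider the models satisfying Conditions 1–3. Define the rate exponent of a class as the supremum of those $b$ for which $\tilde\beta-\beta^*=O_p(n^{-b})$ in every model of the class.*

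(i) *The oracle property holds for all models with complete follow-up and $U$ symmetric about zero if and only if $r<1$.*

(ii) *It holds for all models if and only if $r\le1/2$. For $r>1/2$, the rate exponent is $\max(1-r,0)$.*

(iii) *It holds for all models with finite follow-up and $E\{\exp(\beta^{*\prime}X)\}<\infty$ if and only if $r\le1$. For $r>1$, the rate exponent of this class is $1/(1+r)$. If $r>1+2\gamma$, the class contains a model in which every admissible $\lambda_n$ selects all covariates, including the noise, with probability tending to one.*

The examples for part (iii) have $\mathrm{pr}(Y\ge\tau)>0$ and satisfy Conditions 6–10 of Lu et al. (2012). Their exponential moments are finite on a compact convex set $\mathcal B$ with $\beta^*$ and $\beta_0$ in its interior. Thus, when $\mathcal B$ is compact, Theorem 2 of that paper needs a further assumption: in these examples the score variance is infinite and both conclusions can fail. If all exponential moments exist and follow-up is finite, then $\kappa=\infty$. This is the situation in their simulations.

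## 5. REMARKS

The lower bounds concern procedures based on the partial likelihood. They are not minimax bounds, and they do not apply to estimators that bound the influence of long-term survivors.

We have not treated other frailty families, growing $p$, or censored models in which Condition 3 fails, which requires $\nu\le1$. The variance inflation in Theorem 4 is only logarithmic, so its limiting probabilities may be approached slowly.

## APPENDIX

Throughout, $K$ is a positive constant that may change from line to line. The hazard of $\epsilon$ is $h(z)=ke^z/(1+e^z)$. For nonnegative $\xi$,
$$E\{\Delta\xi(X,Y)\}=\int E\{h(U+t)I(Y\ge t)\xi(X,t)\}\,dt,\qquad h(z)\le ke^{az}\quad(0\le a\le1).\tag{A1}$$
In particular, $F$ has a density $f\le km_a$. We also use the inequality of von Bahr & Esseen (1965): for martingale differences $Z_i$ and $1\le s\le2$, $E|\sum Z_i|^s\le2\sum E|Z_i|^s$.

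**LEMMA A1.** *Assume Conditions 1–2 and let $0<a<\min(1,\nu)$. Then $m_v$ is bounded for $0\le v<\nu$, and $\int m_a^\eta\,dt<\infty$ for every $\eta>0$. Moreover, $R_a=\int\rho_a\,dF\le(k/a)e^{a(U+Y)}$, and the right side has finite moments of all orders below $\nu/a$.*

*Proof.* We have $e^{vz}S(z)\le1$ if $v\le k$. If $k<v<\nu$, then $t\le\tau$ and $m_v(t)\le E\{e^{(v-k)(U+\tau)}\}<\infty$.

Fix $v\in(a,\nu)$. By Hölder's inequality, an event $G$ contributes at most $K\,\mathrm{pr}(G)^{1-a/v}$ to $m_a(t)$. For $t>0$ take $G=\{T\ge t\}$. For $t<0$ take $G=\{U>|t|/2\}$, whose complement contributes at most $e^{-a|t|/2}$. Since $U$ and $T$ have all moments, $m_a(t)$ decays faster than any power of $|t|$.

The bound on $R_a$ follows from $f\le km_a$. Finally, $U+Y=\min(\epsilon,U+C)$. Hence $\mathrm{pr}(U+Y>y)\le e^{-ky}$, and with finite follow-up this bound can be multiplied by $\mathrm{pr}(U>y-\tau)$. □

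*Proof of Theorem 1.* Let $\mu_a(t)=E\{U\rho_a(t)\}$. This is the mean of $U$ under the weight $e^{aU}S(U+t)$, so it is continuous and strictly increasing in $a$. Also $\phi(a)=E\{U(\Delta-R_a)\}$, where $R_0=\Lambda_T(Y)$ and $\Lambda_T$ is the marginal cumulative hazard of $T$. The variable $R_0$ is bounded by a unit exponential variable. With Lemma A1, this shows that $\phi$ is finite, continuous and strictly decreasing on $[0,\min(1,\nu))$.

Given $(\epsilon,C)$, the variable $\Delta-\Lambda_T(Y)$ is nondecreasing in $U$, and strictly increasing where $T<C$. Its mean is zero, so $\phi(0)>0$.

Suppose $\nu>1$. By (A1), $E(\Delta U)=\int\mu^\dagger dF$, where $\mu^\dagger(t)$ is the mean of $U$ under the weight $h(U+t)S(U+t)$. Since $h(z)e^{-z}$ is strictly decreasing, $\mu^\dagger<\mu_1$. Monotone convergence gives $\phi(a)<0$ for $a$ near $1$.

Suppose instead that follow-up is complete and $k\le1$. Since $e^{kz}S(z)$ is bounded and strictly increasing, $\mu_k>E(U)$, so $\phi(a)<0$ for $a$ near $k$. In both cases Condition 3 follows.

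Now assume Condition 3, and recall that $R=R_\alpha$. The variable $\Delta-R$ is a function of $(U,\epsilon,C)$ and is orthogonal to $1$ and $U$. Condition 1 therefore gives $E\{X(\Delta-R)\}=0$, that is, $E(\Delta X)=\int\bar X\,dF$. The limiting log partial likelihood, relative to its value at $\beta^*$, is
$$(\beta-\beta^*)'E(\Delta X)-\int\log E[\rho(t)\exp\{(\beta-\beta^*)'X\}]\,dF(t).$$
The law of $X$ weighted by $\rho(t)$ is equivalent to its original law. By Jensen's inequality the display is thus negative, possibly $-\infty$, for $\beta\ne\beta^*$. The same equivalence shows that $A$ is positive definite.

For (ii), the case $k\ge2$ follows from $\alpha<1$. If $k<2$, the weight defining $\mu_{k/2}(t)$ is proportional to $[\cosh\{(U+t)/2\}]^{-k}$. This is an even, strictly log-concave function of $U+t$. Symmetry of $U$ makes $\mu_{k/2}$ odd. Its derivative is the weighted covariance of $U$ with $-(k/2)\tanh\{(U+t)/2\}$, so it is strictly decreasing. Furthermore,
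$$\phi(k/2)=-E\{\mu_{k/2}(\epsilon-U)\}.$$
The right side vanishes if $\epsilon$ is replaced by a logistic variable. The actual $\epsilon$ is stochastically strictly larger than logistic if $k<1$, and strictly smaller if $k>1$. Hence $\phi(k/2)$, and therefore $\alpha-k/2$, has the sign of $1-k$. □

The next lemma linearizes the score without requiring uniform convergence of the risk-set averages. Define
$$J(q)=\int E\{\rho(t)^q\}\,dF(t)+E\{\Delta\rho(Y)^{q-1}\}.$$
By (A1),
$$J(q)\le2k\int m_{q\alpha}(t)\,m_\alpha(t)^{1-q}\,dt.\tag{A2}$$

**LEMMA A2.** *Assume Conditions 1–3. Then $A$ is finite, $E(\psi)=0$, and $E\|\psi\|^s<\infty$ whenever $s\ge1$ and $R$ has a finite moment of order greater than $s$. If $J(q)<\infty$ for some $q\in(1,2]$, then*
$$\dot L_n(\beta^*)=\sum_i\psi_i+O_p(n^{2-s})\qquad(1<s<q),\tag{A3}$$
*and for each $\eta>0$ there is $\eta'>0$ such that*
$$\sup_{\|\beta-\beta^*\|\le n^{-\eta}}\|n^{-1}\ddot L_n(\beta)+A\|=O_p(n^{-\eta'}).\tag{A4}$$

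*Proof.* Let $\xi$ be an entry of $X$ or $XX'$. Put $\bar\xi(t)=E\{\xi\rho(t)\}$ and $\hat\xi(t)=\sum_j\xi_j\rho_j(t)/\sum_j\rho_j(t)$. For every $l\ge1$, Jensen's inequality and Lemma A1 give
$$\int|\bar\xi|^l\,dF\le E(R|\xi|^l)<\infty.$$
Thus $\Delta\bar\xi(Y)$ has all moments and $A$ is finite. Also $\int\rho|\bar\xi|\,dF\le R^{1-1/l}(\int\rho|\bar\xi|^l\,dF)^{1/l}$, and the last integral has finite mean. Hölder's inequality with $l$ large gives the moments of $\psi$. Its mean is $E(\Delta X)-\int\bar X\,dF=0$.

Fix $s\in(1,q)$. For $i\ne j$, let $H_{ij}=\Delta_i\rho_j(Y_i)\{\xi_j-\bar\xi(Y_i)\}$. Since $J(q)<\infty$, Hölder's inequality gives $E|H_{ij}|^s<\infty$. For a subject with $\Delta_i=1$, set
$$N_i=n^{-1}\sum_{j\ne i}H_{ij},\quad M_i=n^{-1}\sum_{j\ne i}\rho_j(Y_i),\quad d_i=n^{-1}\rho_i(Y_i),\quad y_i=|N_i|+|M_i-1|.$$
The von Bahr–Esseen inequality, applied conditionally on $V_i$, and the second term of $J(q)$ give
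$$E\{\Delta_i(y_i^s+d_i^{s-1})\}\le Kn^{1-s}.\tag{A5}$$
With $\hat\xi$ and $\bar\xi$ evaluated at $Y_i$, we have $(\hat\xi-\bar\xi)M_i=N_i+d_i(\xi_i-\hat\xi)$. Hence
$$e_i\equiv\hat\xi-\bar\xi-N_i=(\hat\xi-\bar\xi)(1-M_i)+d_i(\xi_i-\hat\xi).$$

For any $\eta>0$, all $|\xi_j|$ and $\Delta_i|\bar\xi(Y_i)|$ are at most $n^\eta$ with probability tending to one. Work on this event. If $y_i\le1/2$ and $d_i\le1$, then $|\hat\xi-\bar\xi|\le2y_i+4n^\eta d_i$, so $|e_i|\le2y_i^2+4n^\eta d_i$. Otherwise use $|e_i|\le2n^\eta+y_i$. In either case $|e_i|\le Kn^\eta(y_i^s+d_i^{s-1})$, so
$$\sum_i\Delta_i|e_i|=O_p(n^{2-s+\eta}).\tag{A6}$$

Next, $E(H_{ij}\mid V_i)=0$ and $E(H_{ij}\mid V_j)=\zeta_j\equiv\int\rho_j(\xi_j-\bar\xi)\,dF$. Therefore
$$\sum_i\Delta_iN_i=(1-n^{-1})\sum_j\zeta_j+n^{-1}\sum_{i\ne j}(H_{ij}-\zeta_j).$$
The last summands are centred given either argument. Split the sum into $i<j$ and $i>j$, and apply the von Bahr–Esseen inequality first in the larger index and then in the smaller. The $s$th absolute moment of the double sum is $O(n^2)$. The last term is thus $O_p(n^{2/s-1})$, and $2/s-1\le2-s$. Since $s<q$ and $\eta>0$ were arbitrary, this and (A6) prove (A3).

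By (A5) and (A6), $n^{-1}\sum_i\Delta_i|\hat\xi(Y_i)-\bar\xi(Y_i)|$ tends to zero in probability at a polynomial rate. The same holds for products of two such means, by the bound $n^\eta$ above. Hence $-n^{-1}\ddot L_n(\beta^*)\to A$ at a polynomial rate.

Moving from $\beta^*$ to $\beta$ multiplies each normalized risk-set weight by a factor between $\exp(\pm2\|\beta-\beta^*\|\max_j\|X_j\|)$. A weighted variance is a minimum of weighted sums of squares, so it changes by a factor in the same range. This proves (A4). □

**LEMMA A3.** *Assume Conditions 1–3, and let $b$ be as in Theorem 2. Then $J(q)<\infty$ for $1<q<2-1/\kappa$, and $\tilde\beta-\beta^*=O_p(n^{-b+\eta})$ for every $\eta>0$. For some $\eta'>0$,*
$$\tilde\beta-\beta^*=n^{-1}A^{-1}\dot L_n(\beta^*)+O_p(n^{-b-\eta'}).\tag{A7}$$

*Proof.* Choose $v\in(\alpha,\nu)$ with $q<2-\alpha/v$. Then $q\alpha<v$, and Hölder's inequality gives $m_{q\alpha}\le m_\alpha^wm_v^{1-w}$, where $w=(v-q\alpha)/(v-\alpha)>q-1$. Lemma A1 and (A2) show that $J(q)<\infty$.

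By Lemmas A1 and A2, $\psi$ has all moments of order below $\kappa$. Thus (A3) gives $\dot L_n(\beta^*)=O_p(n^{1-b+\eta})$ for every $\eta>0$. By (A4) and concavity, with probability tending to one $L_n$ has a unique maximizer, which lies within $n^{-b/2}$ of $\beta^*$. Expanding the score equation on this ball and taking $\eta$ small proves the remaining claims. □

Let $D(\beta)=2\{L_n(\tilde\beta)-L_n(\beta)\}$ and $\beta^\circ=(\tilde\beta_1',0')'$. For any $\eta>0$, uniformly over $\|\beta-\tilde\beta\|\le n^{-\eta}$,
$$D(\beta)=n(\beta-\tilde\beta)'\{A+o_p(1)\}(\beta-\tilde\beta),\qquad \dot L_n(\beta)=-n\{A+o_p(1)\}(\beta-\tilde\beta).\tag{A8}$$
The first two parts of the next lemma adapt the argument of Zou (2006) to a general rate.

**LEMMA A4.** *Assume Conditions 1–3, $\lambda_n=o(n^{1/2})$ and $\tilde\beta_2=O_p(\delta_n)$, where $n^{-1/2}\le\delta_n=O(n^{-\eta})$ for some $\eta>0$.*

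(i) *If $\lambda_n/(n\delta_n^{1+\gamma})\to\infty$, then $\hat\beta$ selects the true model with probability tending to one, and $D(\hat\beta)\le D(\beta^\circ)+o_p(n\delta_n^2)$.*

(ii) *If $\lambda_n/(n\delta_n^{1+\gamma})\to0$ and each component of $\delta_n^{-1}\tilde\beta_2$ has a continuous limit law, then $\hat\beta$ selects all covariates with probability tending to one.*

(iii) *The output of any BIC rule is within $O_p\{(n^{-1}\log n)^{1/2}\}$ of $\tilde\beta$, and retains $X_1$ with probability tending to one.*

*Proof.* The estimator $\hat\beta$ minimizes the convex function $P(\beta)=D(\beta)+2\lambda_n\sum_l|\tilde\beta_l|^{-\gamma}|\beta_l|$. The weights of the active coordinates are $O_p(1)$, so
$$P(\beta)-P(\beta^\circ)\ge D(\beta)-D(\beta^\circ)-O_p(\lambda_n)\|\beta-\tilde\beta\|.$$
Since $D(\beta^\circ)=O_p(n\delta_n^2)$, convexity and (A8) give $\hat\beta-\tilde\beta=O_p(\delta_n)$ and the bound on $D(\hat\beta)$. Hence $\dot L_n(\hat\beta)=O_p(n\delta_n)$. Under (i), this is of smaller order than $\lambda_n|\tilde\beta_l|^{-\gamma}$ for every noise coordinate $l$, so the optimality conditions force $\hat\beta_l=0$. The active coordinates are nonzero by consistency.

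Under (ii), all weights are $O_p(\delta_n^{-\gamma})$. Comparison with $P(\tilde\beta)$ gives $\hat\beta-\tilde\beta=O_p(\lambda_n\delta_n^{-\gamma}/n)=o_p(\delta_n)$, so no coordinate vanishes.

For (iii), comparison with the candidate $\tilde\beta$ shows that the output has $D\le p\log n$. Now apply (A8) and convexity. □

*Proof of Theorem 2.* The rate is given by Lemma A3. We claim that, in both special cases, $R$ has a moment of order above $2$ and $J(q)<\infty$ for some $q>3/2$. For $\kappa>2$, this follows from Lemmas A1 and A3.

In the other case $\alpha=1/2$. Choose $a$ with $1/2<a<\min(\theta,1)$, so that $E(e^{a|U|})<\infty$. For $1<q<2$,
$$f(t)\le Ke^{-a|t|},\qquad m_{1/2}(t)\ge K^{-1}e^{-|t|/2},\qquad m_{q/2}(t)\le Ke^{-(1-q/2)|t|}.$$
The first two bounds give $R\le Ke^{U/2+(1-a)T}=Ke^{(a-1/2)U+(1-a)\epsilon}$, which has a moment of order above $2$. The first term of $J(q)$ is at most $K\int e^{(q-1-a)|t|}dt$, which is finite for $q<1+a$. The second is finite for $q<2$, because $\rho(T)\le Ke^{|\epsilon|+|U|/2}$. This proves the claim.

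By Lemma A2, $n^{-1/2}\dot L_n(\beta^*)\to N(0,B)$ in distribution. By (A7), Lemma A4 then applies with $\delta_n=n^{-1/2}$, and it gives sparsity. The active block of $\dot L_n(\hat\beta)$ is $O_p(\lambda_n)=o_p(n^{1/2})$. Expanding it about $\beta^*$ on the event $\hat\beta_2=0$ proves (1).

With probability tending to one, each of the two BIC rules has a candidate with the true support and $D=O_p(1)$. Any strictly larger model pays an additional $\log n$. Models that omit an active covariate are excluded by Lemma A4(iii). □

**LEMMA A5.** *Assume Conditions 1–5 and $\kappa\le2$.*

(i) *There is $q\in(2-1/\kappa,2)$ with $J(q)<\infty$.*

(ii) *The function $\mathrm{pr}(R>x)$ is regularly varying with index $-\kappa$. Under Condition 5(a),*
$$\mathrm{pr}(R>x)\sim(c/x)^\kappa,\qquad c=\frac{E(e^{\theta\epsilon})}{\alpha\int e^{(\alpha+\theta)z}S(z)\,dz}.\tag{A9}$$

(iii) *We have $E|\beta_0'\psi|^s=\infty$ for $s>\kappa$, and also for $s=\kappa$ under Condition 5(a).*

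*Proof.* The function $g(\log x)$ is regularly varying. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), together with evenness, positivity and continuity of $g$, give for every $\eta>0$ and $u_0$
$$g(u+z)\le Ke^{(\theta+\eta)|z|}g(u)\quad(u,z\in\mathbb R),\qquad g(u+z)\le Ke^{-(\theta-\eta)z}g(u)\quad(u\ge u_0,\ z\ge0).\tag{A10}$$

(i) During follow-up, $m_a(t)=\int e^{az}S(z)g(z-t)\,dz$. The first bound in (A10) gives $g(t)\le Km_\alpha(t)$. For $q>1$, the region $z\le0$ contributes at most $m_\alpha(t)$ to $m_{q\alpha}(t)$.

Under Condition 5(b), take $2-1/\kappa<q<\kappa$. Since $-t\ge-\tau$ and $q\alpha<k+\theta$, the second bound shows that $z>0$ contributes at most $Kg(t)$. Hence $J(q)\le K\int m_\alpha^{2-q}dt<\infty$.

Under Condition 5(a), put $q_0=2-1/\kappa$ and $d(q)=k-q\alpha$, so that $d(q_0)=(q_0-1)(k-\alpha)$. Choose $v$ with $\max\{d(q_0),\theta\}<v<k-\alpha$. For $q$ slightly above $q_0$, the region $z>0$ contributes at most
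$$E\{e^{-d(q)|U+t|}\}\le\{E(e^{-v|U+t|})\}^{d(q)/v}\le Kg(t)^{d(q)/v}.$$
Thus $m_{q\alpha}\le Km_\alpha^{d(q)/v}$. The inequality $d(q)/v>q-1$ holds at $q_0$, and hence slightly above it. Now apply (A2) and Lemma A1.

(ii) Write $R=e^{\alpha U}\Lambda(Y)$, where
$$\Lambda(t)=\int_{-\infty}^te^{\alpha v}\frac{f(v)}{m_\alpha(v)}\,dv\le(k/\alpha)e^{\alpha t}.$$
Under Condition 5(a), (A10) and dominated convergence give, as $t\to\infty$,
$$f(t)/g(t)\to E(e^{\theta\epsilon}),\qquad m_\alpha(t)/g(t)\to\int e^{(\alpha+\theta)z}S(z)\,dz.$$
Both limits are finite since $\alpha+\theta<k$. The bounded function $\ell(t)=e^{-\alpha t}\Lambda(t)$ therefore tends to $c$. Since $R=e^{\alpha\epsilon}\ell(\epsilon-U)$, the quantity $x^\kappa\mathrm{pr}(R>x\mid U)$ is uniformly bounded and tends to $c^\kappa$. This proves (A9).

Under Condition 5(b), $\Lambda$ is continuous and strictly increasing on $(-\infty,\tau]$. For $z>z_0=-\alpha^{-1}\log\Lambda(\tau)$, let $t(z)=\Lambda^{-1}(e^{-\alpha z})$. Conditioning on $U=y+z$ gives
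$$\frac{\mathrm{pr}(R>e^{\alpha y})}{e^{-ky}g(y)}=\int_{z_0}^\infty e^{ky}S\{y+z+t(z)\}\frac{g(y+z)}{g(y)}\,dz.$$
The bound on $\Lambda$ shows that $z+t(z)$ is bounded below. By (A10), the integrand is thus at most $Ke^{-\theta z/2}$ for $y\ge0$. It converges to $\exp[-k\{z+t(z)\}-\theta z]$, so the ratio has a finite positive limit. The index of regular variation is $-(k+\theta)/\alpha=-\kappa$.

(iii) We have $\beta_0'\psi=\Delta\{U-\mu_\alpha(Y)\}-R\{U-w(Y)\}$, where $w(t)=\Lambda(t)^{-1}\int_{-\infty}^t\mu_\alpha\,d\Lambda$. The function $w$ is finite because $\int\rho|\mu_\alpha|\,dF$ has finite mean. The first term has all moments, so we need only consider the second.

Under Condition 5(b), restriction to $T>\tau$ and large $U$ bounds its $s$th absolute moment below by $K^{-1}E\{e^{(s\alpha-k)U}I(U>K)\}$. This is infinite for $s>\kappa$.

Under Condition 5(a), for $u\in[0,1]$ and large $t$, the density of $(U,T)$ is at least $K^{-1}e^{-kt}$, and $R\ge K^{-1}e^{\alpha t}$. Moreover, $\int_0^1|u-w|^\kappa du$ is bounded away from zero over $w\in\mathbb R$. Since $\kappa\alpha=k$, the moment of order $\kappa$ diverges. □

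*Proof of Theorem 3.* We first allow $\kappa\le2$. By Condition 4, $A$ is block diagonal, $A_{22}=F(\infty)I$, and the noise block of $\psi$ is $X_2(\Delta-R)$. Let $X_{2i}$ be the noise vector of subject $i$, so that $\sum_iX_{2i}\Delta_i=O_p(n^{1/2})$. Lemma A5(i), (A3) and (A7) give, for some $\eta>0$,
$$\tilde\beta_2=-\{nF(\infty)\}^{-1}\sum_iX_{2i}R_i+O_p(n^{-1/2}+n^{1/\kappa-1-\eta}).\tag{A11}$$

Now let $\kappa<2$. Choose $a_n$ with $n\,\mathrm{pr}(R>a_n)\to1$, and put $\delta_n=a_n/n$. The vector $X_2$ is independent of $R$ and has all moments. For $u\ne0$, the lemma of Breiman (1965) therefore gives
$$\mathrm{pr}(\pm u'X_2R>x)\sim E\{(\pm u'X_2)_+^\kappa\}\,\mathrm{pr}(R>x).$$
As $u'X_2R$ has mean zero, $a_n^{-1}\sum_iu'X_{2i}R_i$ has a nondegenerate $\kappa$-stable limit (Feller, 1971, § XVII.5). The Cramér–Wold device and (A11) give the asserted convergence. Stable laws are continuous and $(n^{-1}\log n)^{1/2}=o(\delta_n)$, so (i) and (ii) follow from Lemma A4.

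For (iii), suppose that $\hat\beta-\beta^*=O_p(n^{-1/2})$. The optimality conditions for the active block and (A4) give $\beta_0'\dot L_n(\beta^*)=O_p(n^{1/2})$. By Lemma A5(i) and (A3), for some $\eta>0$,
$$\sum_i\beta_0'\psi_i=O_p(n^{1/2}+n^{1/\kappa-\eta}).\tag{A12}$$
If a sum of $n$ independent copies of a variable is $O_p(n^{1/s})$, where $s\le2$, then the characteristic function $\chi$ of that variable satisfies $1-|\chi(u)|^2=O(|u|^s)$ near zero. The variable then has all moments of order below $s$, and a second moment if $s=2$. Thus (A12) contradicts Lemma A5(iii). □

*Proof of Theorem 4.* By Theorem 1, $\alpha=1/2$ and $\kappa=2$, so Condition 5(a) holds. For logistic $\epsilon$,
$$E(e^{\theta\epsilon})=\frac{\pi\theta}{\sin\pi\theta},\qquad\int\frac{e^{(1/2+\theta)z}}{1+e^z}\,dz=\frac{\pi}{\cos\pi\theta}.$$
Hence (A9) gives $\mathrm{pr}(R^2>x)\sim c_\theta^2/x$. Truncation at $n\log n$ and Chebyshev's inequality yield $\sum_iR_i^2/(n\log n)\to c_\theta^2$ in probability, while $\max_iR_i^2=O_p(n)$. The Lindeberg theorem, applied conditionally on the $R_i$, and (A11) give the normal limit.

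Part (ii) of Theorem 3 follows from Lemma A4. Part (iii) follows because (A12) would now force $E|\beta_0'\psi|^2<\infty$. Retention of $X_1$ is Lemma A4(iii).

Since $A$ is block diagonal with $A_{22}=I$, (A8) shows that, for a model $\mathcal M$ containing the active covariates,
$$\min\{D(\beta):\beta_l=0\text{ for }l\notin\mathcal M\}=n\sum_{l\notin\mathcal M}\tilde\beta_l^2+o_p(\log n).\tag{A13}$$
A BIC rule can prefer the true model to $\tilde\beta$ only if $\|\delta_n^{-1}\tilde\beta_2\|^2\le p_2+o_p(1)$, which proves (i).

By (A13), with probability tending to one, best subset selection retains exactly those noise coordinates with $|\tilde\beta_l|>\delta_n$. This proves (ii).

For (iii), Lemma A4(i) provides a candidate on the adaptive lasso path that has the true support and attains (A13) up to $o_p(\log n)$. The best candidate with full support is $\tilde\beta$. The comparison is therefore asymptotically the same as in (ii). □

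*Proof of Corollary 1.* Part (i) follows from Theorems 1–4, using a long-tailed density when $r\ge1$.

In every model $\kappa>k$, since $\alpha<1$. In the class of part (iii), $\theta\ge\alpha$, so $\kappa\ge1+k/\alpha>1+k$. Theorem 2 now gives the sufficiency statements and the lower bounds on both rate exponents.

For the converses, fix $a\in(0,1)$ and $\theta\in(0,2)$ with $k+\theta>1$. Let $X_1=U$ be scalar, let $X_2$ be an independent standard normal vector, and take $C=\tau$. Give $U$ the density
$$g_w(u)=(1-w)e^{-2|u|}+w(\theta/2)e^{-\theta|u|}.$$
When $w=0$, dominated convergence gives, as $t\to-\infty$,
$$\mu^\dagger(t)-\mu_a(t)\to\frac{E(Ue^U)}{E(e^U)}-\frac{E(Ue^{aU})}{E(e^{aU})}>0.$$
We may therefore fix $\tau$ so that $\phi(a)>0$ at $w=0$.

The function $\mu_a(t)f(t)$ is continuous in $w$ and is bounded in absolute value by $kE\{|U|e^{a(U+t)}I(Y\ge t)\}$. This bound is affine in $w$, and by Lemma A1 it is integrable in $t$ at $w=0$ and $w=1$. Thus $\phi(a)>0$ for some $w>0$. For that $w$, Conditions 1–5 hold and $a<\alpha<1$, so
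$$k+\theta<\kappa<(k+\theta)/a.$$

Letting $a\uparrow1$ and $\theta\downarrow\max(1-k,0)$ gives models with $\kappa$ arbitrarily close to $\max(k,1)$. If $r>1/2$, Theorem 3 applies to them and proves (ii).

Letting $a\uparrow1$ and $\theta\downarrow1$ gives $\kappa$ arbitrarily close to $1+k$. In these models $E\{\exp(\beta'X)\}<\infty$ whenever $|\beta_1|<\theta$, a region containing $\beta^*$ and $\beta_0$ in its interior. If $r>1$, Theorem 3 applies, with $1-1/\kappa$ arbitrarily close to $1/(1+r)$.

Finally, if $r>1+2\gamma$, we can arrange that $(1+\gamma)(1-1/\kappa)<1/2$. Every admissible $\lambda_n$ is then $o(n\delta_n^{1+\gamma})$, and Theorem 3(ii) completes the proof. □
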